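# A Fixed Perturbation and Many Signals: Orthogonal Least Squares Separates the User's Model from the Designer's

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbation of the sensing matrix may affect the matrix that takes the measurements (the designer's model) or the matrix given to the recovery algorithm (the user's model). Worst-case analysis gives essentially the same guarantee for both. We show that for Orthogonal Least Squares (OLS) they differ by a power of the sparsity $K$ when one perturbation acts on signals with random signs. For equal magnitudes and every matrix with $\delta_{K+1}=o(K^{-1/2})$, the threshold for support recovery in $K$ iterations is $1/\sqrt{8\log K}$ for the designer and $1/\sqrt K$ for the user, with sharp constants. For arbitrary magnitudes of bounded ratio, the designer's threshold still has order $1/\sqrt{\log K}$. We determine the user's threshold up to a logarithmic factor. It depends on how the magnitudes cluster, and it is always $O(K^{-1/3})$.

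## 1 Introduction

Compressive sensing seeks a $K$-sparse vector $x\in\mathbb R^n$ from measurements taken with a matrix $\Phi\in\mathbb R^{m\times n}$. The restricted isometry constant $\delta_s(\Phi)$ is the least $\delta$ such that $\big|\|\Phi z\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $s$-sparse $z$.

Given a matrix $A$ and data $y$, the OLS algorithm [1] starts from $T^0=\varnothing$. It forms $T^{k+1}$ by adding to $T^k$ an index that minimizes the least squares residual. For unit columns and exact data, it finds the support in $K$ iterations if $\delta_{K+1}<1/\sqrt{K+1}$, and this order is optimal [7, 13].

In practice the matrix is subject to an error $E$. Following [2, 4], there are two models:

$$\text{designer:}\quad y=(\Phi+E)x+e,\qquad\text{OLS is run with }A=\Phi;\tag{1.1}$$

$$\text{user:}\quad y=\Phi x+e,\qquad\text{OLS is run with }A=\Phi+E.\tag{1.2}$$

The size of $E$ is $\epsilon=\|E\|_2^{(K)}$, the largest spectral norm of a $K$-column submatrix. In our setting this agrees with the relative size used in [4] up to a factor $1+o(1)$.

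Such perturbations have been studied for Basis Pursuit [6], CoSaMP [5] and Orthogonal Matching Pursuit (OMP) [2, 8]. Geng, Chen and Ge [4] treated OLS and obtained nearly identical conditions for the two models. Their Theorems 3.3 and 3.7 require $\epsilon=O(1/K)$, and the condition of [2] requires $\epsilon=O(K^{-1/2})$. The latter order is a barrier for worst-case analysis. In either model, a rank-one $E$ of that size, tailored to $x$, makes the data exactly those of a signal with another support.

A hardware or modelling error, however, stays fixed while the signals change. For example, $K$ sources with fixed positions and powers may transmit random bits. We therefore ask: *how large must one perturbation be to spoil most signals, and is the answer the same in the two models?*

Random signs are a standard model for thresholding [12] and for OMP [11]. The OMP guarantees of [10, 11] gain over the worst case through decay of the magnitudes. The closest work is that of Pali, Ruetz and Schnass [9], who give average-case guarantees for OMP and thresholding when only a perturbed dictionary is known. We know of no earlier separation of (1.1) from (1.2), and of no sharp threshold for either model under random signs.

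**Setting.** Fix $\kappa\ge1$ and $0<\theta<1$, and let $K\to\infty$. We assume throughout that

$$n\ge2K,\qquad \delta_{K+1}(\Phi)\le\theta/\sqrt K,\qquad \|e\|_2\le\eta=o(1).$$

The signal has support $T$ with $|T|=K$, and entries $x_i=\xi_ia_i$ with $1\le a_i\le\kappa$. The signs $\xi_i$ are independent and uniform. The *flat* case is $\kappa=1$. The perturbation may depend on $\Phi$, $T$ and $a$, but not on $\xi$.

OLS *succeeds* if $T^K=T$, and *fails* if $T^K\ne T$, in each case for every admissible $e$ and every way of breaking ties. "With high probability" (w.h.p.) means with probability $1-o(1)$ over $\xi$.

Let $w_L$ be the length of the shortest interval containing $L$ of the $a_i$, counted with multiplicity. Put

$$\rho=\min_{1\le L\le K}\max\{L^{-1/2},w_L\},\qquad \rho_*=\min_{1\le L\le K}\max\Big\{L^{-1/2},\frac{w_L}{\log K}\Big\}.$$

The pigeonhole principle gives $w_L\le2\kappa L/K$. Hence

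$$K^{-1/2}\le\rho_*\le\rho\le\min\{\rho_*\log K,\ CK^{-1/3}\}.\tag{1.3}$$

Our results are the following. Both the guarantees and the counterexamples hold for **every** admissible $\Phi$, and the bounds do not depend on $n$.

(i) In the designer's model the threshold has order $1/\sqrt{\log K}$. For flat signals it is $(1+o(1))/\sqrt{8\log K}$ (Theorem 3.1).

(ii) In the user's model, a single perturbation of size $C\rho$ makes OLS fail for **all** $2^K$ sign patterns (Theorem 3.2). Under any perturbation of size $c\rho_*$, OLS succeeds w.h.p. (Theorem 3.5).

(iii) For flat signals and $\delta_{K+1}(\Phi)=o(K^{-1/2})$, the user's threshold is $(1+o(1))/\sqrt K$ (Corollary 3.6).

The separation arises because a small change in the matrix given to OLS can make it select the support sorted by sign. The signs that remain are then no longer random.

## 2 Notation and Preliminaries

Constants $c,C$ depend only on $\kappa$ and $\theta$, and $K$ is taken large. A prime denotes transposition. For a vector $z$, we write $z_S$ for $z$ with its entries outside $S$ set to zero. For a matrix, $A_S$ is the column submatrix, and $P_S^\perp$ projects onto the orthogonal complement of its range.

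Both models have the form

$$y=Ax+f,\qquad f=Fx+e,$$

with $F=E$ in (1.1) and $F=-E$ in (1.2).

Let $H=A'A-I$ and $\delta_{K+1}(A)\le\delta\le1/4$. The norm $\|p\|_*=\max_j\|p_{T\cup\{j\}}\|_2$ dominates both $\|p_T\|_2$ and $\|p\|_\infty$. For $z$ supported on $T$ and any $v$,

$$\|Hz\|_*\le\delta\|z\|_2,\qquad\|A'v\|_*\le\sqrt{1+\delta}\,\|v\|_2.\tag{2.1}$$

Every $K\times K$ submatrix of $H$ has norm at most $2\delta$, as one sees by halving its rows and its columns.

Write a vector with $K+1$ entries as $1/K$ times the sum of its restrictions to $K$ entries. By the Cauchy–Schwarz inequality, $\|E\|_2^{(K+1)}\le\sqrt{1+1/K}\,\epsilon$. So if $\epsilon=o(1)$, then

$$\delta_{K+1}(\Phi+E)\le\delta_{K+1}(\Phi)+(2+o(1))\epsilon.\tag{2.2}$$

**Lemma 2.1** ([4, Lemma 2.6], [13]). *After selecting $S\subsetneq T$, OLS selects an index $j\notin S$ that maximizes the score*

$$s_j(S)=\frac{|\langle A_j,P_S^\perp y\rangle|}{\|P_S^\perp A_j\|_2}.$$

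This needs no normalization of the columns, since $s_j(S)^2$ is the decrease in the squared residual. The denominator lies in $[\sqrt{1-\delta},\sqrt{1+\delta}]$.

For $S\subseteq T$, let $u^S$ be the least squares solution supported on $S$. Define the *interference*

$$p(S)=H(x-u^S)+A'f.$$

**Lemma 2.2.** *Let $S,V\subseteq T$ and $R=T\setminus S$. For any $x$ supported on $T$:*

(a) $\langle A_j,P_S^\perp y\rangle=x_j+p_j(S)$ *for* $j\notin S$;

(b) $\|p(S)\|_*\le2(\delta\|x\|_2+\|f\|_2)$ *and* $\|p(S)-Hx_R-A'f\|_*\le\delta\|p(S)\|_*$;

(c) $\|p(S)-p(V)\|_*\le2\delta\,(\|x\|_\infty+\|p(V)\|_\infty)\,|S\triangle V|^{1/2}$.

*Proof.* We have $A'P_S^\perp y=x-u^S+p(S)$, which gives (a). The left side vanishes on $S$, so $u^S=(x+p(S))_S$. Hence

$$p(S)=Hx_R+A'f-H\,p(S)_S,$$

and (b) follows from (2.1). Next,

$$u^S-u^V=(p(S)-p(V))_S+(x+p(V))_S-(x+p(V))_V.$$

Together with $\|p(S)-p(V)\|_*\le\delta\|u^S-u^V\|_2$, this gives (c). ∎

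The next lemma replaces the usual union bound over $n$ columns.

**Lemma 2.3.** *Let $B\in\mathbb R^{n\times K}$, and suppose that any $K$ of its rows form a matrix of norm at most $b$. Then for $t\ge3$,*

$$\mathbb P(\|B\xi\|_\infty>bt)\le8K\exp\big((9-t^2)/2\big).$$

*Proof.* Take $b=1$. Let $v_j$ be the rows and $\sigma_j=\|v_j\|_2\le1$. Discard the rows with $\sigma_j\le3/\sqrt K$, since they satisfy $|\langle v_j,\xi\rangle|\le3$.

Let $g$ be a standard Gaussian vector in $\mathbb R^K$. By hypothesis, fewer than $K$ of the events

$$\mathcal E_j=\{\langle v_j,g\rangle>2,\ \|g\|_2^2\le4K\}$$

can occur together. The event $\mathcal E_j$ occurs if the coordinate of $g$ along $v_j$ lies in $(2/\sigma_j,3/\sigma_j)$ and the orthogonal part of $g$ has squared norm at most $3K$. By independence and Markov's inequality,

$$\mathbb P(\mathcal E_j)\ge\tfrac23(2\pi)^{-1/2}\exp\big(-9/(2\sigma_j^2)\big).$$

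Thus $\sum_j\exp(-9/(2\sigma_j^2))\le4K$. By Hoeffding's inequality, the probability in question is at most

$$\sum_j2\exp\big(-t^2/(2\sigma_j^2)\big)\le8K\exp\big((9-t^2)/2\big).\qquad∎$$

We also need the classical Rademacher–Menshov argument.

**Lemma 2.4.** *Suppose that $z^0,\dots,z^r$, with $r\ge1$, satisfy $\|z^s-z^t\|_2^2\le b^2|s-t|$. Then*

$$\sum_i\max_s|z_i^s-z_i^0|^2\le b^2r(1+\log_2r)^2.$$

*Proof.* Split $[0,s]$ into dyadic intervals of distinct lengths, and apply the Cauchy–Schwarz inequality. There are at most $1+\log_2r$ lengths. For each length, the squared norms of the increments over all dyadic intervals in $[0,r]$ sum to at most $b^2r$. ∎

**Lemma 2.5.** *Fix $\vartheta,\nu>0$, and put $K_0=K/\sqrt{\log K}$. Suppose that $\delta_{K+1}(A)\le\vartheta/\sqrt K$ and $\|F\|_2^{(K)}\le\nu/\sqrt{2\log K}$. Then w.h.p.*

$$\|Hx\|_\infty=o(1),\qquad\|A'Fx\|_\infty\le\kappa\nu+o(1),$$

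*and the following hold uniformly for $S\subsetneq T$, $R=T\setminus S$ and $j\notin S$:*

(a) $s_j(S)=|x_j+(Hx_R)_j+(A'Fx)_j|+o(1)$;

(b) $\|Hx_R\|_\infty\le\frac\vartheta2\max_{i\in R}a_i+o(1)$;

(c) *if $|R|\le K_0$, then $\|Hx_R\|_\infty=o(1)$;*

(d) *if $|R|>K_0$, then some $i\in R$ has $s_i(S)\ge1-o(1)$.*

*Proof.* Take $\delta=\vartheta/\sqrt K$. Lemma 2.3 with $t=\sqrt{2\log K}+1$ gives the bound on $A'Fx$. There are at most $K$ nonempty sets $U_b=\{i\in T:a_i\le b\}$. The same lemma with $t=3\sqrt{\log K}$ gives $\|Hx_{U_b}\|_\infty=o(1)$ for all of them, including $T$.

If $b=\max_{i\in R}a_i$, then $R\subseteq U_b$, and so

$$|(Hx_R)_j|\le\frac12\sum_{i\in U_b}|H_{ji}x_i|+\frac12|(Hx_{U_b})_j|\le\frac{b\delta\sqrt K}2+o(1).$$

This is (b). Part (c) follows from (2.1).

Lemma 2.2(b) gives $\|p(S)\|_*=O(\sqrt{K/\log K})$. Thus $\delta\|p(S)\|_*=o(1)$, and Lemma 2.2 yields (a). If $|R|>K_0$, the same bound shows that some $i\in R$ has $p_i(S)=o(1)$, which gives (d). ∎

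**Lemma 2.6.** *Under the hypotheses of Lemma 2.5, OLS succeeds w.h.p. in each of the following cases:*

(a) $\vartheta+2\kappa\nu<1$;

(b) $\kappa=1$, $\nu<1/2$ *and* $\vartheta/2+\nu<1$.

*Proof.* We omit $o(1)$ terms. In case (a), let $b\ge1$ be the largest unselected magnitude. Its index has score at least $b-\vartheta b/2-\kappa\nu$. Every index outside $T$ has score at most $\vartheta b/2+\kappa\nu$, which is smaller.

In case (b), if $|R|>K_0$, the best correct score is at least $1$ and every wrong score is at most $\vartheta/2+\nu$. If $|R|\le K_0$, the corresponding bounds are $1-\nu$ and $\nu$. ∎

## 3 Main Results

We begin with the designer's model.

**Theorem 3.1.** *Consider (1.1), and fix $\nu>0$. Put $\nu_-=\nu_+=1/2$ in the flat case. Otherwise put $\nu_-=(1-\theta)/(2\kappa)$ and $\nu_+=\kappa$.*

(a) *If $\nu<\nu_-$, then for every $E$ with $\epsilon\le\nu/\sqrt{2\log K}$, OLS succeeds w.h.p.*

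(b) *If $\nu>\nu_+$, then there is an $E$ with $\|E\|_2\le\nu/\sqrt{2\log K}$ for which OLS fails w.h.p.*

*Proof.* Part (a) is Lemma 2.6 with $\vartheta=\theta$.

For (b), let $\ell=\lceil\log^2K\rceil$ and $r=\lfloor K/(4\ell)\rfloor$. Choose disjoint blocks $B_1,\dots,B_{2r}\subset T$ of size $\ell$. Choose distinct indices $j_1,\dots,j_r\notin T$, and distinct indices $j_{r+1},\dots,j_{2r}\in T$ outside the blocks. Define

$$Ez=\epsilon'\sum_{q=1}^{2r}\Big(\frac1{\sqrt\ell}\sum_{i\in B_q}\frac{z_i}{a_i}\Big)\Phi_{j_q},\qquad\epsilon'=\frac{\nu}{\sqrt{2(1+\delta_{K+1}(\Phi))\log K}}.\tag{3.1}$$

This matrix has the required norm.

Put $Z_q=\ell^{-1/2}\sum_{i\in B_q}\xi_i$. Then $Ex=\Phi v$, where $v_{j_q}=\epsilon'Z_q$ and the other entries of $v$ vanish. Since $v$ is $K$-sparse and $\|v\|_2\le\epsilon'\sqrt K$, we have $\|\Phi'Ex-v\|_\infty=o(1)$.

Cramér's theorem [3, §XVI.7] gives $\mathbb P(Z_q\ge t)=\exp(-(1+o(1))t^2/2)$ when $t\to\infty$ and $t=o(\sqrt\ell)$. Hence the maximum of $r=K^{1-o(1)}$ independent copies of $Z_q$ is w.h.p. $(1+o(1))\sqrt{2\log K}$. Apply this to the $Z_q$ with $q\le r$, and to the $-\xi_{j_q}Z_q$ with $q>r$. W.h.p. there are $j\notin T$ and $i\in T$ such that

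$$(\Phi'Ex)_j=\nu+o(1),\qquad\xi_i(\Phi'Ex)_i=-\nu+o(1).$$

In the flat case we may assume $1/2<\nu<1$. Suppose that $T^K=T$, and apply Lemma 2.5 at the iteration that selects $i$.

- If $|R|>K_0$, the score of $i$ is at most $1-\nu+\theta/2+o(1)$, while some index has score at least $1-o(1)$.
- If $|R|\le K_0$, the scores of $i$ and $j$ are $1-\nu+o(1)$ and $\nu+o(1)$.

Both cases contradict the selection of $i$.

In the general case, keep only the terms $q\le r$ in (3.1). At the first iteration $j$ has score $\nu+o(1)$, while all correct scores are at most $\kappa+o(1)$. ∎

In the user's model, a much smaller perturbation defeats every sign pattern at once.

**Theorem 3.2.** *Consider (1.2). For large $K$ there is an $E$ with $\|E\|_2\le C\rho$ such that OLS fails for every $\xi\in\{\pm1\}^T$. If the signals are flat and $\delta_{K+1}(\Phi)=o(K^{-1/2})$, one can take $\|E\|_2\le\lambda/\sqrt K$ for any fixed $\lambda>1$.*

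*Proof.* Let $L$ attain the minimum that defines $\rho$. By (1.3), $\rho\to0$ and $L\to\infty$. Also $\rho\sqrt L\ge1$. Choose $W\subseteq T$ of size $L$ whose magnitudes lie in an interval $[b,b+w]$, with $b\ge1$ and $w=w_L\le\rho$.

Fix $j\notin T$ and put $U=T\cup\{j\}$. Take the polar decomposition $\Phi_U=QG^{1/2}$, so that $Q'Q=I$ and $\|G^{1/2}-I\|_2\le\delta_{K+1}(\Phi)$. In $\mathbb R^U$ we then have

$$z:=Q'y=x+g,\qquad\|g\|_2\le\Gamma:=\kappa\sqrt K\,\delta_{K+1}(\Phi)+\eta+1/K\le\kappa+1.$$

Let $\Lambda,\tau>0$ be constants, to be chosen at the end. Set

$$\sigma=\frac{\Gamma}{\sqrt{\tau L}},\qquad\alpha=\Lambda\rho,\qquad\beta=\frac{w+2\sigma}\tau+\alpha^2.$$

All three are $O(\rho)$. With $v=L^{-1/2}\mathbf 1_W$ and $v_0=\mathbf 1_{\{j\}}$, put

$$M=\alpha(v_0v'+vv_0')-\beta vv'.$$

Define $E$ by $(\Phi+E)_U=Q(I+M)$, leaving the other columns of $\Phi$ unchanged. Then $E$ does not depend on $\xi$, and

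$$\|E\|_2\le\alpha+\beta+\delta_{K+1}(\Phi).\tag{3.2}$$

Suppose that some run of OLS has $T^K=T$. The columns of $\Phi+E$ indexed by $T\setminus W$ are orthogonal to those indexed by $W\cup\{j\}$. Selecting the former therefore does not change the scores of the latter. So we may restrict to the coordinates $W\cup\{j\}$, with matrix $I+M$ and data $z$. This gives a run of OLS that selects all of $W$ before $j$. Time $k$ will mean the state after $k$ of its selections.

*Step 1: each selection favours its own sign.* The Gram matrix of the columns in $W$ is $I-(\omega/L)\mathbf 1\mathbf 1'$, where $\omega=2\beta-\beta^2-\alpha^2$. For large $K$,

$$\sigma\le1/2,\qquad(w+2\sigma)/\tau\le\omega<1.$$

At time $k$, the projections of the unselected columns in $W$ have Gram matrix $I-\omega_k\mathbf 1\mathbf 1'$, with $\omega_k=\omega/(L-k\omega)$. Their inner products with the residual are $z_i+h_k$, where $h_k$ does not depend on $i$. Indeed, this holds for $k=0$. Projecting out a column whose inner product is $\gamma_k$ gives

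$$\omega_{k+1}=\frac{\omega_k}{1-\omega_k},\qquad h_{k+1}=h_k+\omega_{k+1}\gamma_k.\tag{3.3}$$

These projected columns have equal norms, so OLS maximizes $|z_i+h_k|$. Let $Z_k^+$ and $Z_k^-$ be the largest and smallest unselected $z_i$ with $i\in W$, and put

$$D_k=Z_k^++Z_k^-+2h_k.$$

Call the selection at time $k$ *positive* or *negative* according to the sign of $\gamma_k$. A positive selection takes $Z_k^+$ and requires $D_k\ge0$. A negative selection takes $Z_k^-$ and requires $D_k\le0$.

*Step 2: the run sorts $W$ by sign.* We claim that at some time the selected set $S$ and the nonempty set $R=W\setminus S$ satisfy, up to a global change of sign,

$$\xi_i=1\text{ on }S,\quad\xi_i=-1\text{ on }R,\quad\text{with at most }2\tau L+1\text{ exceptions.}\tag{3.4}$$

Call $i\in W$ *regular* if $|g_i|\le\sigma$. At most $\Gamma^2/\sigma^2=\tau L$ indices are irregular. A regular index has

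$$\xi_iz_i\in J:=[b-\sigma,b+w+\sigma]\subset[1/2,\infty).$$

If only one sign occurs among the regular indices, then $S=\varnothing$ satisfies (3.4).

Otherwise, let $k^*$ be the last time at which regular indices of both signs remain. By symmetry, assume that the selection at time $k^*$ takes the last regular index with $\xi_i=1$. For $k\le k^*$ we have $Z_k^+\ge1/2$ and $Z_k^-\le-1/2$. Thus $|\gamma_k|\ge1/2$, and the selection at time $k^*$ is positive.

Consider a maximal string of consecutive negative selections before $k^*$ that takes some regular index. Let $k$ be the first time at which it does so. Let $k'\le k^*$ be the time of the positive selection that follows the string. During the string $Z^+$ is constant, and by (3.3) each selection lowers $h$ by at least $\omega/(2L)$. Therefore

$$0\le D_{k'}-D_k\le Z_{k'}^--Z_k^--(k'-k)\,\omega/L.$$

The sequence $Z^-$ is nondecreasing, the value $Z_k^-$ belongs to a regular index, and a regular index of negative sign remains at time $k'$. So both $Z_k^-$ and $Z_{k'}^-$ lie in $-J$. Summing over the strings gives

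$$\sum(k'-k)\le(w+2\sigma)L/\omega\le\tau L.$$

Thus at most $\tau L$ regular indices of negative sign have been selected by time $k^*$. Exactly one regular index of positive sign remains. This proves (3.4).

*Step 3: the wrong column wins.* Apply Lemma 2.2 to the restricted problem, with support $W$, signal $z_W$, matrix $A=I+M$ and $f=-Mz_W+z_jv_0$. Here $H=2M+M^2$, $\|M\|_2=O(\rho)$, $\|z_W\|_2=O(\sqrt L)$ and $|z_j|\le\Gamma$. We obtain, entrywise,

$$p(S)=M(z_R-z_S)+z_jv_0+O(\rho^2\sqrt L+\rho).$$

The error term is $o(\rho\sqrt L)$. The entries of $M(z_R-z_S)$ on $W$ are $O(\rho)$, and its $j$th entry is $\alpha\langle v,z_R-z_S\rangle$. By (3.4),

$$|\langle v,z_R-z_S\rangle|\ge\frac{L-(1+\kappa)(2\tau L+1)}{\sqrt L}-\Gamma.$$

It follows that

$$s_j(S)\ge\big(\Lambda(1-2(1+\kappa)\tau)-o(1)\big)\rho\sqrt L-\Gamma,\qquad\max_{i\in R}s_i(S)\le\kappa+\Gamma+o(\rho\sqrt L).$$

These estimates are uniform in $\xi$ and $e$. Since $\rho\sqrt L\ge1$, they contradict the assumed run for large $K$, provided that

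$$\Lambda(1-2(1+\kappa)\tau)>\kappa+2\limsup\Gamma.\tag{3.5}$$

In general, take $\tau=1/(4+4\kappa)$ and $\Lambda=6\kappa+6$. Then (3.5) holds, and (3.2) gives $\|E\|_2\le C\rho$.

Under the additional hypotheses, $\kappa=1$, $L=K$, $w=0$ and $\Gamma=o(1)$. Take $1<\Lambda<\lambda$, and take $\tau$ so small that $\Lambda(1-4\tau)>1$. Then (3.5) holds and $\beta=o(K^{-1/2})$. So $\|E\|_2\le(\Lambda+o(1))/\sqrt K$. ∎

**Remark 3.3.** The matrix $\Phi+E$ is required to have unit columns in [4, Theorem 3.3]. If $\Phi$ has unit columns, this can be arranged here. The modified columns have norms $1+O(\alpha^2+\beta/L)$. Normalizing them changes $E$ by $o(\rho)$ and does not affect OLS.

We next show that clustering of the magnitudes is the only obstruction, up to a logarithm. As in Schnass [11], we compare the selected sets with the few sets determined by the order of the magnitudes. In [11], decay rules out selections far ahead of that order. Here we allow such selections and count them with a maximal inequality.

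**Proposition 3.4.** *There is a $c_0=c_0(\kappa)>0$ such that OLS succeeds w.h.p. whenever $\delta_{K+1}(A)\le c_0\rho_*$ and $\|F\|_2^{(K)}\le c_0\rho_*$.*

*Proof.* Constants $C$ in this proof depend only on $\kappa$. Put

$$\delta=c_0\rho_*,\qquad N=\rho_*^{-2},\qquad d=\rho_*\log K.$$

Then $d\to0$, $N\to\infty$, $\delta\sqrt N=c_0$ and $\delta\log K=c_0d$.

A half-open interval of length $d$ contains at most $N$ magnitudes. Indeed, if it contains $L$ of them, then $w_L<d$, which forces $L^{-1/2}\ge\rho_*$.

For $l\in\mathbb Z$, let

$$t_l=\kappa+1-ld,\qquad V_l=\{i\in T:a_i\ge t_l\}.$$

At most $K+1$ of these sets are distinct, and $V_0=\varnothing$.

*Step 1: sets close to some $V_l$.* Let

$$q^l=H\big(x-A_{V_l}^\dagger(A+F)x\big)+A'Fx$$

be the value of $p(V_l)$ when $e=0$. It is linear in $\xi$, and any $K$ rows of its matrix have norm at most $C\delta$. By Lemma 2.3, w.h.p.

$$\max_l\|q^l\|_\infty\le C\delta\sqrt{\log K}=o(d).$$

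Fix such a $\xi$. The rest of the proof is deterministic.

By (2.1), $\|p(V_l)-q^l\|_*\le2\eta\le\delta\sqrt N$. Hence Lemma 2.2(c) gives

$$\|p(S)-q^l\|_*\le C\delta\sqrt N=Cc_0\qquad\text{if }S\subseteq T\text{ and }|S\triangle V_l|\le6N.\tag{3.6}$$

Call $S$ *tame* if it satisfies the condition in (3.6) for some $l$. If $c_0$ is small, every tame set has $\|p(S)\|_\infty\le1/4$. So from a tame set $S\ne T$, OLS selects an index of $T$. Moreover, for tame $S$, any $i\in T\setminus S$ and any $l$,

$$|s_i(S)-a_i|\le|p_i(S)|+C\delta\le|p_i(S)-q_i^l|+d/2.\tag{3.7}$$

*Step 2: the induction.* Let $\lambda_k$ be the largest score at $T^k$. Define the *level* $l(k)$ by

$$t_{l(k)}\le\min(\lambda_0,\dots,\lambda_k)<t_{l(k)-1}.$$

The level is nondecreasing in $k$. We prove that for $0\le k<K$,

$$T^k\subseteq T,\qquad|T^k\triangle V_{l(k)}|\le5N.\tag{3.8}$$

By Step 1, this implies success.

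Assume (3.8) at all times before $k$. Then $T^0,\dots,T^k$ are all tame, because $T^0=V_0$ and each iteration adds one index of $T$. Write $l=l(k)$.

*Step 3: indices selected late.* We count $V_l\setminus T^k$. At most $2N$ of its elements have $a_i<t_{l-2}$.

Let $k_0\le k$ be the first time with level $l$. Then $\lambda_{k_0}<t_{l-1}$. Every other element $i$ is unselected at time $k_0$, so $a_i-s_i(T^{k_0})\ge d$. By (3.6) and (3.7), applied to the tame set $T^{k_0}$, there are at most $C\delta^2N/d^2\le N$ such elements. Hence $|V_l\setminus T^k|\le3N$.

*Step 4: indices selected early.* We count $T^k\setminus V_l$. At most $N$ of its elements have $a_i\ge t_{l+1}$.

Fix $l'\le l$, and let $I$ be the interval of times $k'<k$ with $l(k')=l'$. Suppose that $I$ is nonempty. By (3.8), $|I|\le\min(10N+1,K)$. For $k',k''\in I$, Lemma 2.2(c) gives

$$\|p(T^{k'})-p(T^{k''})\|_*\le C\delta|k'-k''|^{1/2}.$$

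Combining Lemma 2.4 with (3.6) at the first time in $I$, we get

$$\sum_{i\in T}\max_{k'\in I}|p_i(T^{k'})-q_i^{l'}|^2\le C\delta^2N\log^2K=Cc_0^2Nd^2.\tag{3.9}$$

Suppose that an index with $a_i<t_{l+1}$ is selected at a time in $I$. Its score at that time is at least $t_{l'}$, which exceeds $a_i$ by at least $(l+1-l')d$. By (3.7), its term in (3.9) is at least $(l+1-l')^2d^2/4$. Summing over $l'$, the total number of such indices is at most

$$\sum_{l'\le l}\frac{Cc_0^2N}{(l+1-l')^2}\le N,$$

provided that $c_0$ is small. Hence $|T^k\setminus V_l|\le2N$, and (3.8) follows. ∎

**Theorem 3.5.** *Consider (1.2). There is a $c>0$ such that, for every $E$ with $\epsilon\le c\rho_*$, OLS succeeds w.h.p. For flat signals, it suffices that $\epsilon\le\lambda/\sqrt K$ with a fixed $\lambda<1-\theta/2$.*

*Proof.* Take $c=c_0(1-\theta)/12$. By (2.2), $\delta_{K+1}(\Phi+E)\le\theta/\sqrt K+3c\rho_*$.

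For those $K$ with $K^{-1/2}\le c_0\rho_*/2$, Proposition 3.4 applies. For the other $K$, we have $\epsilon=O(K^{-1/2})$ and $\delta_{K+1}(\Phi+E)\le(1+\theta)/(2\sqrt K)$. Then Lemma 2.6(a) applies with a small $\nu$.

For flat signals, use (2.2) and Lemma 2.6(b), with $\theta+2\lambda<\vartheta<2$ and a small $\nu$. ∎

Since $\theta$ may be taken arbitrarily small when $\delta_{K+1}(\Phi)=o(K^{-1/2})$, Theorems 3.2 and 3.5 give the following.

**Corollary 3.6.** *Consider (1.2) with flat signals and $\delta_{K+1}(\Phi)=o(K^{-1/2})$, and fix $\lambda>0$. If $\lambda<1$, each $E$ with $\epsilon\le\lambda/\sqrt K$ spoils a vanishing fraction of the sign patterns. If $\lambda>1$ and $K$ is large, some such $E$ spoils all of them.*

**Remark 3.7.** The loss in the user's model comes from the adaptive order of selection. In (1.2),

$$A'y=x+(\Phi'\Phi-I)x+E'\Phi x+A'e.$$

By Lemma 2.3, the $K$ entries of $A'y$ of largest modulus identify $T$ w.h.p. whenever $\epsilon\le c/\sqrt{\log K}$. One-step thresholding thus tolerates a perturbation larger than OLS does, by a factor of at least $K^{1/3-o(1)}$.

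Theorems 3.1, 3.2 and 3.5 also hold for OMP, with the same proofs and all score denominators replaced by $1$. This complements the finding of [9] that thresholding competes with OMP under dictionary mismatch.

## 4 Examples

The table evaluates our bounds for four choices of magnitudes. The constant in the first entry of the user's column assumes $\delta_{K+1}(\Phi)=o(K^{-1/2})$.

| Magnitudes | Designer's threshold | User's threshold |
|---|---|---|
| $a_i=1$ | $(1+o(1))/\sqrt{8\log K}$ | $(1+o(1))/\sqrt K$ |
| boundedly many values | $\asymp1/\sqrt{\log K}$ | $\asymp K^{-1/2}$ |
| $a_i=1+iK^{-1-s}$, $0\le s\le\frac12$ | $\asymp1/\sqrt{\log K}$ | $K^{-(1+s)/3+o(1)}$ |
| $a_i=1+i/K$ | $\asymp1/\sqrt{\log K}$ | between $c(K\log K)^{-1/3}$ and $CK^{-1/3}$ |

In the second row, $w_L=0$ for some $L\asymp K$. In the third, $w_L=(L-1)K^{-1-s}$, and the fourth is the case $s=0$. Thus every exponent between $1/3$ and $1/2$ occurs. By (1.3), equal spacing attains the best exponent possible with bounded dynamic range.

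We have not closed the logarithmic gap between $\rho_*$ and $\rho$. Our counterexamples also use the support and the magnitudes, and we do not determine the thresholds when these are random as well.
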